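\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Universal Consistency Analysis of Nearest Subspace Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nearest subspace classifier (NSS) fits an affine subspace to each class and labels a new point by the closest one. Its strong consistency was stated by Wang for equally likely classes that are uniform on discs, with Gaussian noise in the normal directions. This paper removes the assumptions on the distribution. It is proved that NSS, run in the feature space of one fixed kernel with subspaces of total dimension $d_n$, is strongly consistent for all distributions with a density if and only if $d_n\to\infty$ and $d_n/n\to0$. With a ridge on the Gram matrix, it is strongly consistent for every distribution, and no parameter needs to be tuned. It is also shown that the linear rule has to be modified: it is inconsistent in the disc model itself unless the discs are parallel and aligned.

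\medskip\noindent
{\bf Keywords:} Nearest Subspace, Classification, Universal Consistency, Kernel PCA
\end{abstract}

\section{Introduction}\label{sec:intro}
In classification one observes labeled examples and has to predict the labels of new ones. Formally, let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a random pair $(X,Y)$ in $\R^D\times\{1,\dots,K\}$, where $K\ge2$. The {\it risk} of a classifier $f$ is
\[
R(f)=\bbP[f(X)\ne Y],
\]
and its smallest possible value $R^*$ is the {\it Bayes risk}. A rule is {\it consistent} if its risk tends to $R^*$. Nearest neighbor rules and support vector machines have this property for essentially arbitrary distributions~\cite{Stone,DGKL,Steinwart}.

Subspace classifiers go back to the CLAFIC method~\cite{Watanabe}; see also~\cite{Oja}. The basic one, the Nearest SubSpace (NSS) rule, performs principal component analysis (PCA) within each class and compares the residuals of a new point. Kernel versions were introduced in~\cite{Tsuda,Maeda}, and a ridge penalty was added to local subspace distances in~\cite{VB}.

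The theory of these classifiers has been tied to subspace models. Low-noise error bounds for low-rank Gaussian classes are given in~\cite{Huang,Sokolic}, and sparse representation classifiers are analyzed under a latent subspace model in~\cite{Shen}. Our starting point is Theorem~1 of Wang~\cite{Wang}. It states that NSS is strongly consistent if the classes are equally likely and each is uniform on a $d$-dimensional disc, with Gaussian noise orthogonal to the disc. Wang points out that this is much less general than the results for nearest neighbors and support vector machines.

The closest nonparametric results concern related quantities. De Vito, Rosasco and Toigo~\cite{DRT} showed that spectrally filtered kernel residuals recover the {\it support} of a distribution; see~\cite{Rudi} for kernel PCA. Lasserre~\cite{Lasserre} analyzed classification by polynomial Christoffel functions for classes with disjoint supports, and gave no guarantee for overlapping classes. Pauwels, Bach and Vert~\cite{PBV} proved that the population ridge leverage score behaves like a power of the density, at continuity points of a bounded density. They suggested that this should extend to other spectral functions. An empirical version for locally Lipschitz densities is in~\cite{ChenYang}. To our knowledge, no subspace classifier has been shown to reach the Bayes risk without a model or a regularity assumption.

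In this paper we prove that kernel NSS does so, and we determine exactly which choices of dimension work. The priors are arbitrary, the classes may overlap, and no smoothness, moment or eigenvalue gap is assumed. Section~\ref{sec:alg} gives the algorithm and the main theorem, Section~\ref{sec:proof} proves consistency, and Section~\ref{sec:counter} shows that the conditions are necessary.

\section{The Kernel NSS Algorithm and its Strong Consistency}\label{sec:alg}
Let $\cH$ be the reproducing kernel Hilbert space of the Laplace kernel $e^{-|x-x'|}$ on $\R^D$, and let $\Phi(x)=e^{-|x-\cdot|}$ be its feature map. Then $\psi(x)=\langle\psi,\Phi(x)\rangle$ for $\psi\in\cH$, and
\begin{equation}\label{eq:Phi}
\|\Phi(x)\|=1,\qquad \|\Phi(x)-\Phi(x')\|^2\le2\min(1,|x-x'|).
\end{equation}
The map $\Phi$ depends neither on $n$ nor on the distribution. Any other fixed bandwidth is covered by rescaling $X$.

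\subsection{The Kernel NSS Algorithm}
We apply NSS to the points $\Phi(x_i)$. The dimensions are set by a single threshold $\theta$ on the {\it unnormalized} scatter operators. This is how the class priors enter the rule.

\begin{algorithm}[htbp]
\caption{Kernel Nearest Subspace Classification}\label{alg}
\begin{algorithmic}
\REQUIRE $\{(x_i,y_i)\}_{i=1}^n$, a threshold $\theta\ge0$ and a ridge parameter $\gamma\ge0$.
\ENSURE A classifier $\hat f_n$.
\FOR{$k=1$ \TO $K$}
\STATE $n_k=\#\{i:y_i=k\}$, \quad $\hat u_k=n_k^{-1}\sum_{y_i=k}\Phi(x_i)$, \quad $v_k(x)=\Phi(x)-\hat u_k$.
\STATE Find the eigenvalues $\lambda_{kj}$ and orthonormal eigenvectors $e_{kj}$ of $S_k=\sum_{y_i=k}v_k(x_i)\otimes v_k(x_i)$, and put
\[
s_k(x)=\|v_k(x)\|^2-\sum_{j:\,\lambda_{kj}>\theta}\frac{\lambda_{kj}}{\lambda_{kj}+\gamma\theta}\langle v_k(x),e_{kj}\rangle^2+\frac{\gamma\theta}{n_k}.
\]
\ENDFOR
\STATE $\hat f_n(x)=\argmin_k s_k(x)$, where $s_k=\infty$ if $n_k=0$ and ties go to the smallest index.
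\end{algorithmic}
\end{algorithm}

For $\gamma=0$, the score $s_k(x)$ is the squared distance from $\Phi(x)$ to the affine PCA subspace of class $k$ of dimension $\#\{j:\lambda_{kj}>\theta\}$.

For $\gamma>0$, the algorithm is the same nearest subspace rule after $\gamma\theta$ is added to the diagonal of the Gram matrix. To see this, replace $\Phi(x_i)$ by $(\Phi(x_i),\sqrt{\gamma\theta}\,\zeta_i)$ and $\Phi(x)$ by $(\Phi(x),\sqrt{\gamma\theta}\,\zeta_0)$, with $\zeta_0,\dots,\zeta_n$ orthonormal. The leading principal directions of class $k$ become
\[
(\lambda_{kj}+\gamma\theta)^{-1/2}\Big(\sqrt{\lambda_{kj}}\,e_{kj},\ \sqrt{\gamma\theta}\sum_{y_i=k}\alpha_{ji}\zeta_i\Big),
\]
where $\alpha_j$ is a unit eigenvector of the centered Gram matrix of the class, so that $\sum_i\alpha_{ji}=0$. The squared distance to the subspace of the same dimension is therefore $s_k(x)+\gamma\theta$.

\subsection{The Main Theorem}
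\begin{mydef}[Strong Consistency]
The rule $\hat f_n$ is strongly consistent for a distribution of $(X,Y)$ if $R(\hat f_n)\to R^*$ almost surely, the risk being conditional on the training data.
\end{mydef}

Let $\mu$ be the law of $X$, and write $\mu(x+r\,\cdot)$ for the measure $A\mapsto\mu(x+rA)$. Measures on $\R^D$ are locally finite, and their convergence is always vague, that is, against compactly supported continuous functions.

\begin{mydef}[Local Flatness]
A measure is $j$-flat if it is a positive multiple of Lebesgue measure on a $j$-dimensional linear subspace. The law $\mu$ is locally flat if, for $\mu$-almost every $x$, there is $j\in\{1,\dots,D\}$ such that $r^{-j}\mu(x+r\,\cdot)$ converges to a $j$-flat measure as $r\to0$.
\end{mydef}

By the differentiation theorem for measures, every law with a density is locally flat. So is every finite mixture of laws with densities on affine subspaces or $C^1$ submanifolds of positive, possibly different, dimensions.

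\begin{thm}\label{thm}
Let $(x_i,y_i)$ be i.i.d.\ copies of $(X,Y)$, fix $\gamma\ge0$, and let $\hat f_n$ be given by Algorithm~\ref{alg} with a threshold $\theta_n$, which may depend on the data. Consider the condition
\begin{equation}\label{eq:cond}
\theta_n/n\to0\quad\text{and}\quad n^{1/D}\theta_n\to\infty\qquad\text{a.s.}
\end{equation}
\begin{enumerate}
\item[(a)] If $\gamma>0$ and \eqref{eq:cond} holds, then $\hat f_n$ is strongly consistent for {\bf every} distribution of $(X,Y)$.
\item[(b)] If $\gamma=0$ and \eqref{eq:cond} holds, then $\hat f_n$ is strongly consistent whenever $\mu$ is locally flat.
\item[(c)] Let $\gamma=0$, let $d_n\ge0$ be given integers, and let $\theta_n$ be the $(d_n+1)$-th largest of all the eigenvalues of $S_1,\dots,S_K$, zeros included. Then $\hat f_n$ is strongly consistent for all distributions in which $X$ has a density if and only if
\[
d_n\to\infty\quad\text{and}\quad d_n/n\to0.
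\]
\item[(d)] If $\theta_n$ is deterministic and violates \eqref{eq:cond}, then, whatever $\gamma$ is, strong consistency fails for some distribution in which $X$ has a density.
\end{enumerate}
\end{thm}

Of the three assumptions in~\cite[Theorem 1]{Wang}, part (a) keeps only i.i.d.\ sampling. The constant threshold $\theta_n=1$ satisfies \eqref{eq:cond}. Thus the single rule with $\theta=\gamma=1$ is universally strongly consistent in every dimension. In part (c), barring a tie at the threshold, the algorithm picks the $K$ affine subspaces of total dimension $d_n$ with the least total squared residual. The conditions on $d_n$ are the same as Stone's conditions on the number of neighbors~\cite{Stone}.

\subsection{Discussions}
\paragraph{The linear rule.} Theorem~\ref{thm} concerns NSS in a feature space. Some modification of the linear rule is unavoidable, even in the model of~\cite{Wang}. In that model the priors are equal and the class densities are
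\begin{equation}\label{eq:model}
g_k(x)=C\,\mathbf 1\{|P_k(x-u_k)|\le M\}\,\exp\big(-\alpha\,\mathrm{dist}(x,L_k)^2\big),
\end{equation}
where $P_k$ is an orthogonal projection of rank $d$, $1\le d<D$, and $L_k=u_k+\mathrm{range}(P_k)$. The proof in~\cite{Wang} omits the indicator in \eqref{eq:model}, and the statement needs the following correction.

\begin{prop}\label{prop}
In the model \eqref{eq:model}, let the $L_k$ be distinct, and let $M^2/(d+2)>1/(2\alpha)$, so that $L_k$ is the principal subspace of class $k$. Then linear NSS with dimension $d$ is strongly consistent if and only if $P_1=\dots=P_K$ and $P_1u_1=\dots=P_Ku_K$.
\end{prop}

The proof is in Section~\ref{sec:counter}. Algorithm~\ref{alg} is strongly consistent in every instance of \eqref{eq:model}, with or without the ridge, as long as \eqref{eq:cond} holds.

\paragraph{The ridge.} Part (a) is false for $\gamma=0$. If $X$ is constant, all nonempty classes have score zero, whatever the priors are.

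\paragraph{Complexity.} Training requires the eigendecomposition of one centered Gram matrix per class, which takes $O(\sum_kn_k^2(D+n_k))$ operations. For large $n$ this is more expensive than linear NSS.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}
We magnify the data around a typical test point. At the right scale all classes look like multiples of one measure, and the multiples are the posterior probabilities. We then show that a larger multiple gives a strictly smaller score.

Several ideas are borrowed. The variational description of the resolvent is an affine form of the regularized Christoffel function of~\cite{PBV}. Passing from a resolvent to a spectral projection is Carleman's approach to local Weyl laws~\cite{Carleman}. The magnified limits are similar to the tangent measures of Preiss (see~\cite{Mattila}). The adaptive dyadic cubes follow Birman and Solomyak~\cite{BS}, and the union bound over signs is standard for histograms (see~\cite{DGL}).

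\subsection{Notations}
Let $\eta_k(x)=\bbP[Y=k\mid X=x]$, $\mu_k=\eta_k\mu$ and $\mu_{k,n}=n^{-1}\sum_{y_i=k}\delta_{x_i}$. Classes of probability zero are a.s.\ never observed or predicted, so we discard them. The others are a.s.\ nonempty for large $n$. For any classifier,
\begin{equation}\label{eq:excess}
R(f)-R^*=\int\big(\max_k\eta_k(x)-\eta_{f(x)}(x)\big)\,\mu(dx).
\end{equation}
We write $\cB(x,r)$ for a ball and $C,c$ for positive constants that do not depend on $n$. By the Lebesgue--Besicovitch theorem~\cite[Chapter 2]{Mattila}, for $\mu$-almost every $x$ the $\mu$-average of $|\eta_k-\eta_k(x)|$ over $\cB(x,r)$ tends to zero with $r$.

The Fourier transform of the kernel is a multiple of $(1+|\xi|^2)^{-(D+1)/2}$. Hence $\cH$ is the Sobolev space of order $(D+1)/2$~\cite[Theorem 10.12]{Wendland}, and $\|\psi\|=[\psi]_1$, where
\[
[\psi]_r^2=c_D\int(r^2+|\xi|^2)^{(D+1)/2}|\hat\psi(\xi)|^2\,d\xi,\qquad r\ge0.
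\]
A change of variables gives
\begin{equation}\label{eq:scale}
[\psi(x+J\,\cdot)]_{Jr}^2=J\,[\psi]_r^2,\qquad J>0.
\end{equation}
Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ near the origin and supported in the open unit ball. By \eqref{eq:scale}, the bump $\chi_{z,r}=\chi((\cdot-z)/r)$ satisfies
\begin{equation}\label{eq:bump}
\|\chi_{z,r}\|^2\le\|\chi\|^2/r,\qquad 0<r\le1.
\end{equation}
For a measure $\rho$ and $r,t>0$, define
\begin{align*}
\Lambda_r(\rho,t)&=\inf\Big\{\int(b+\psi)^2d\rho+t[\psi]_r^2:\ b\in\R,\ \psi\in\cH,\ b+\psi(0)=1\Big\},\\
\Lambda(\rho,t)&=\inf\Big\{\int\psi^2d\rho+t[\psi]_0^2:\ \psi\in\cH\text{ of compact support},\ \psi(0)=1\Big\}.
\end{align*}
Finally, given points $z_n$ and radii $r_n$, the magnified population and samples are
\begin{equation}\label{eq:blow}
\sigma_n=\frac{nr_n}{\theta_n}\,\mu(z_n+r_n\,\cdot),\qquad
\rho_{k,n}=\frac{nr_n}{\theta_n}\,\mu_{k,n}(z_n+r_n\,\cdot).
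\end{equation}

\subsection{Three Lemmas}
The first lemma says that distant mass, however large, has no effect on $\Lambda_r$ in the limit.

\begin{lemma}\label{lem:cont}
If $r_n\to0$ and $\rho_n\to\sigma$, then $\Lambda_{r_n}(\rho_n,t)\to\Lambda(\sigma,t)$ for every $t>0$. Moreover, $\Lambda(\sigma,t)>0$ if and only if $\sigma\ne0$, and $\Lambda(\sigma,t)/t\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Taking $b=0$ and a fixed $\psi$ of compact support shows that $\limsup\Lambda_{r_n}(\rho_n,t)\le\Lambda(\sigma,t)<\infty$.

For the converse, let $\cE$ be the space of real functions
\[
F(x)=F(0)+(2\pi)^{-D}\int(e^{i\xi\cdot x}-1)\,\omega(\xi)\,d\xi,\qquad
[F]_0^2:=c_D\int|\xi|^{D+1}|\omega|^2d\xi<\infty.
\]
Here $\omega$ is determined by $F$, being its Fourier transform away from the origin. With the squared norm $F(0)^2+[F]_0^2$, this is a Hilbert space that contains $\cH$ and the constants. Since $\int|e^{i\xi\cdot x}-1|^2|\xi|^{-D-1}d\xi=C|x|$, the Cauchy--Schwarz inequality gives
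\begin{equation}\label{eq:holder}
|F(x)-F(x')|\le C[F]_0|x-x'|^{1/2}.
\end{equation}
Take near-minimizers $F_n=b_n+\psi_n$ along a subsequence that realizes the lower limit. They are bounded in $\cE$, because $F_n(0)=1$ and $[F_n]_0\le[\psi_n]_{r_n}$. A further subsequence converges weakly, and by \eqref{eq:holder} locally uniformly, to some $F\in\cE$. Then $F(0)=1$ and
\[
\int F^2d\sigma+t[F]_0^2\le\liminf\Lambda_{r_n}(\rho_n,t).
\]

It remains to cut off $F$. Every $G\in\cE$ satisfies
\begin{equation}\label{eq:cut}
\|\chi G\|\le C(|G(0)|+[G]_0).
\end{equation}
Indeed, the frequencies $|\xi|>1$ contribute an element of $\cH$ plus a constant, both of size at most $C[G]_0$, and multiplication by $\chi$ is bounded on $\cH$. The frequencies $|\xi|\le1$ contribute a smooth function. On the unit ball, this function and all its derivatives are bounded by $\int_{|\xi|\le1}|\xi||\omega|\le C[G]_0$. This proves \eqref{eq:cut}.

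Apply \eqref{eq:cut} to $G=F(J\,\cdot)$, for which $[G]_0^2=J[F]_0^2$, and scale back. We find that $\chi_{0,J}F\in\cH$ and $[\chi_{0,J}F]_0^2\le C(J^{-1}+[F]_0^2)$. As $J\to\infty$ these functions stay bounded in $\cE$ and converge pointwise to $F$, so they converge weakly. By Mazur's lemma, some convex combinations of them converge to $F$ in norm. Each combination has compact support, equals $1$ at the origin, and is at most $|F|$ in absolute value. Hence $\Lambda(\sigma,t)\le\int F^2d\sigma+t[F]_0^2$, which proves the convergence.

If $\Lambda(\sigma,t)=0$, a minimizing sequence tends to $1$ locally uniformly by \eqref{eq:holder}, so $\sigma=0$. The remaining claims follow from the test function $\chi_{0,J}$, which gives $\Lambda(\sigma,t)\le\sigma(\cB(0,J))+t[\chi]_0^2/J$.
\end{proof}

The second lemma compares the scores of two classes. It is deterministic.

\begin{lemma}\label{lem:score}
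Let $\theta_n>0$ and $r_n\to0$, and let the classes $k,l$ be nonempty. Suppose that $\rho_{k,n}\to a_k\sigma$ and $\rho_{l,n}\to a_l\sigma$, where $\sigma\ne0$ and $a_k>a_l\ge0$. Then $s_k(z_n)=O(r_n)$. Moreover, $s_k(z_n)<s_l(z_n)$ for large $n$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\gamma>0$;
\item[(ii)] $\gamma=0$, $a_l>0$, and $\sigma$ is $j$-flat for some $j\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $v=v_k(z_n)$. For $F=b+\psi$, put $\bar F=b+\langle\psi,\hat u_k\rangle$. Then $F(z_n)=\bar F+\langle\psi,v\rangle$ and $\sum_{y_i=k}F(x_i)^2=n_k\bar F^2+\langle\psi,S_k\psi\rangle$. By the Cauchy--Schwarz inequality and its equality case,
\[
\frac1{n_k}+\langle v,(S_k+t\theta_n)^{-1}v\rangle
=\sup_{(b,\psi)\ne0}\frac{F(z_n)^2}{\sum_{y_i=k}F(x_i)^2+t\theta_n\|\psi\|^2}.
\]
Let $\beta_n=\theta_n/(n_kr_n)$. Let $\nu_n$ be the measure on $[0,\infty)$ defined by $\int g\,d\nu_n=r_n^{-1}\langle v,g(S_k/\theta_n)v\rangle$. Multiplying the last display by $\theta_n/r_n$ and using \eqref{eq:scale}, we obtain
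\begin{equation}\label{eq:stieltjes}
\beta_n+\int\frac{\nu_n(d\lambda)}{t+\lambda}=\frac1{\Lambda_{r_n}(\rho_{k,n},t)},\qquad t>0.
\end{equation}
The definition of the score reads
\begin{equation}\label{eq:filter}
\frac{s_k(z_n)}{r_n}=\gamma\beta_n+\int\varphi\,d\nu_n,\qquad
\varphi(\lambda)=\begin{cases}1,&\lambda\le1,\\ \gamma/(\gamma+\lambda),&\lambda>1.\end{cases}
\end{equation}

Consider the measures $\tilde\nu_n=(1+\lambda)^{-1}\nu_n+\beta_n\delta_\infty$ on the compact space $[0,\infty]$. The left side of \eqref{eq:stieltjes} is the integral of the continuous function $(1+\lambda)/(t+\lambda)$ against $\tilde\nu_n$. By Lemma~\ref{lem:cont} with $t=1$, their masses are bounded. Every weak limit point has the form $(1+\lambda)^{-1}\nu+\beta\delta_\infty$, where
\begin{equation}\label{eq:limit}
\beta+\int\frac{\nu(d\lambda)}{t+\lambda}=\frac1{\Lambda(a_k\sigma,t)},\qquad t>0.
\end{equation}
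Letting $t\to\infty$ determines $\beta$, and a measure is determined by its Stieltjes transform. So the limit point is unique and $\tilde\nu_n$ converges. The function $(1+\lambda)\varphi(\lambda)$, with the value $\gamma$ at infinity, is bounded and upper semicontinuous. Therefore
\begin{equation}\label{eq:upper}
\limsup s_k(z_n)/r_n\le\gamma\beta+\int\varphi(\lambda)\,\nu(d\lambda)<\infty.
\end{equation}

Let $q=a_l/a_k<1$. Suppose first that $q=0$ and $\gamma>0$. Since $\varphi(\lambda)\ge\gamma/(\gamma+\lambda)$, equations \eqref{eq:stieltjes} and \eqref{eq:filter} for class $l$ give $s_l(z_n)/r_n\ge\gamma/\Lambda_{r_n}(\rho_{l,n},\gamma)$. This tends to infinity by Lemma~\ref{lem:cont}, as required.

Now let $q>0$. By definition, $\Lambda(a_l\sigma,t)=q\Lambda(a_k\sigma,t/q)$. So the limiting pair for class $l$ consists of $\beta/q$ and the image of $\nu$ under $\lambda\mapsto q\lambda$. Let $\varphi_-$ equal $\varphi$, except that $\varphi_-(1)=\gamma/(\gamma+1)$. It is lower semicontinuous, and thus
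\begin{equation}\label{eq:lower}
\liminf s_l(z_n)/r_n\ge\gamma\beta/q+\int\varphi_-(q\lambda)\,\nu(d\lambda).
\end{equation}
We have $\varphi_-(q\lambda)\ge\varphi(\lambda)$ for all $\lambda$. The inequality is strict on $(1,\infty)$ if $\gamma>0$, and on $(1,1/q)$ if $\gamma=0$. It remains to rule out equality of the bounds in \eqref{eq:upper} and \eqref{eq:lower}.

In case (i), equality forces $\beta=0$ and $\nu((1,\infty))=0$. Then \eqref{eq:limit} gives $t/\Lambda(a_k\sigma,t)\le\nu([0,1])<\infty$ for all $t$, contrary to Lemma~\ref{lem:cont}.

In case (ii), replace $\psi$ by $\psi(\cdot/J)$ with $J=t^{1/(j+1)}$ in the definition of $\Lambda$. This gives $\Lambda(a_k\sigma,t)=t^{j/(j+1)}\Lambda(a_k\sigma,1)$. By \eqref{eq:limit}, $\beta=0$ and $\nu(d\lambda)=c\lambda^{-j/(j+1)}d\lambda$. In particular $\nu((1,1/q))>0$.
\end{proof}

The third lemma finds a scale at which the magnified samples converge. It makes no assumption on the distribution, so the scale has to depend on the test point.

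\begin{lemma}\label{lem:scale}
Under \eqref{eq:cond}, the following holds almost surely. For every $\eps>0$ there are Borel sets $U_n$, with $\mu(U_n)\ge1-\eps$ for large $n$, and radii $r_n(x)$ for $x\in U_n$, with this property. Every sequence $z_n\in U_n$, indexed by an infinite set of integers, has a subsequence along which $r_n=r_n(z_n)\to0$ and
\[
\sigma_n\to\sigma\ne0,\qquad \eta_k(z_n)\to a_k,\qquad\rho_{k,n}\to a_k\sigma\quad\text{for all }k.
\]
\end{lemma}
\begin{proof}
We use half-open dyadic cubes $Q$ of all side lengths $\ell(Q)$. Put $w(Q)=\ell(Q)\mu(Q)$, and note that $w$ at least doubles from a cube to its parent. For an integer $m\ge1$, let $Q^m$ be the concentric cube of side $(2m+1)\ell(Q)$.

Given $\tau>0$, call $Q$ {\it heavy} if $w(Q)>\tau$. Let $Q_\tau(x)$ be the smallest heavy cube containing $x$. For $\mu$-almost every $x$, all dyadic cubes containing $x$ have positive mass. For such $x$ the cube $Q_\tau(x)$ exists, and its side decreases to zero with $\tau$. If $Q_\tau(x)=Q$, then $x$ lies in a child of $Q$ that is not heavy, so
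\begin{equation}\label{eq:child}
\mu\{x:Q_\tau(x)=Q\}\le2^{D+1}\tau/\ell(Q).
\end{equation}

{\it Step 1: the mass near $Q_\tau(x)$ is usually controlled.} Because $w$ grows geometrically along ancestors, for every $A>0$ we have
\begin{equation}\label{eq:pack}
\sum_{Q:\,w(Q)>A\tau}\frac{\tau}{\ell(Q)}=\int\sum_{Q\ni x:\,w(Q)>A\tau}\frac{\tau}{w(Q)}\,\mu(dx)\le\frac2A.
\end{equation}
Put $B_m=2^{D+4+m}(2m+1)^{2D}/\eps$. Call $Q$ {\it regular} if
\[
\mu(Q^m)\le B_m\tau/\ell(Q)\qquad\text{for all }m\ge1.
\]
If this fails for $m$, then $Q^m$ contains a dyadic cube $Q'$ of side $\ell(Q)$ with $w(Q')>B_m(2m+1)^{-D}\tau$. Each $Q'$ arises from at most $(2m+1)^D$ cubes $Q$. By \eqref{eq:child} and \eqref{eq:pack}, for every $\tau$,
\begin{equation}\label{eq:regular}
\mu\{x:Q_\tau(x)\text{ is not regular}\}\le\sum_{m\ge1}\frac{2^{D+2}(2m+1)^{2D}}{B_m}=\frac\eps4.
\end{equation}

{\it Step 2: sampling errors.} Fix integers $T,m\ge1$, and let $\tau\le1$. Let $\mathcal Q_\tau$ be the family of heavy cubes of side at most $1$ in $[-T,T)^D$. At most $\min\{(2T/\ell)^D,\ell/\tau\}$ of them have side $\ell$. Summing over dyadic $\ell$ gives $\#\mathcal Q_\tau\le C_T\tau^{-D/(D+1)}$.

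The {\it $m$-cells} of $Q$ are the dyadic cubes of side $2^{-m}\ell(Q)$ contained in $Q^m$. Together, the cubes of $\mathcal Q_\tau$ have $N(\tau)\le C_{T,m}\tau^{-D/(D+1)}$ such cells. For a cell $I$, put
\[
\Delta(I)=\sum_k|\mu_{k,n}(I)-\mu_k(I)|,
\]
and let $\Delta_n(\tau,T,m)$ be the maximum of $\sum_I\Delta(I)$ over all disjoint subfamilies of these cells. Choose a sign or zero for each pair of a cell and a class. This writes $\Delta_n$ as a maximum of at most $3^{KN(\tau)}$ centered averages of i.i.d.\ variables with values in $[-1,1]$. By Hoeffding's inequality, each such average exceeds $u$ with probability at most $e^{-nu^2/2}$. Hence
\begin{equation}\label{eq:hoeffding}
\bbP\Big[\Delta_n(\tau,T,m)^2>\frac{2(KN(\tau)\log3+3\log n)}n\Big]\le n^{-3}.
\end{equation}
By the Borel--Cantelli lemma, a.s.\ for large $n$ this event occurs for none of the $O(\log n)$ powers of two $\tau\in[n^{-2},1]$.

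Let $\tau_n$ be the power of two in $[\theta_n/n,2\theta_n/n)$. By \eqref{eq:cond}, it tends to zero, it eventually lies in $[n^{-2},1]$, and
\[
N(\tau_n)/n\le C_{T,m}(n^{1/D}\theta_n)^{-D/(D+1)}\to0.
\]
So almost surely $\Delta_n(\tau_n,T,m)\to0$ for all $T$ and $m$. This event does not depend on $\eps$. We fix an outcome in it that satisfies \eqref{eq:cond}, and take $\tau=\tau_n$ from now on.

{\it Step 3: the sets $U_n$.} By Egorov's theorem there are $T$ and a Borel set $U\subset[-T,T)^D$, with $\mu(U)\ge1-\eps/4$, on which two limits are uniform: $\ell(Q_\tau(x))\to0$ as $\tau\to0$, and the Lebesgue--Besicovitch limit for each $\eta_k$.

Call a regular cube $Q\in\mathcal Q_{\tau_n}$ {\it $m$-noisy} if the sum of $\Delta(I)$ over its $m$-cells exceeds $\tau_n/(m\ell(Q))$. Select noisy cubes greedily, from large to small, so that the selected $Q^m$ are disjoint. Their triples $Q^{3m+1}$ cover all the noisy cubes. The union of the $m$-noisy cubes therefore has mass at most
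\[
\sum_{Q\text{ selected}}B_{3m+1}\frac{\tau_n}{\ell(Q)}\le mB_{3m+1}\,\Delta_n(\tau_n,T,m).
\]
This tends to zero for each fixed $m$, and hence also for some sequence $m_n\to\infty$. Define
\[
U_n=\{x\in U:Q_{\tau_n}(x)\text{ is regular and not $m_n$-noisy}\},\qquad r_n(x)=\ell(Q_{\tau_n}(x)).
\]
For large $n$ we have $\mu(U_n)\ge1-\eps$ by \eqref{eq:regular}, and $Q_{\tau_n}(x)\in\mathcal Q_{\tau_n}$ for all $x\in U$.

{\it Step 4: convergence.} Let $z_n\in U_n$. Then $r_n\to0$. The factor $nr_n/\theta_n$ in \eqref{eq:blow} lies between $r_n/\tau_n$ and $2r_n/\tau_n$. Since $Q_{\tau_n}(z_n)$ is heavy and regular,
\[
\sigma_n([-1,1]^D)\ge1,\qquad\sigma_n([-m,m]^D)\le2B_m\quad\text{for all }m.
\]
So along a subsequence $\sigma_n\to\sigma\ne0$ and $\eta_k(z_n)\to a_k$ for all $k$.

Put $\bar\rho_{k,n}=(nr_n/\theta_n)\,\mu_k(z_n+r_n\,\cdot)$. By the choice of $U$, the total variation of $\bar\rho_{k,n}-\eta_k(z_n)\sigma_n$ on any fixed ball about the origin tends to zero. Thus $\bar\rho_{k,n}\to a_k\sigma$. The magnified $m_n$-cells of $Q_{\tau_n}(z_n)$ form a grid of mesh $2^{-m_n}$ that covers $[-m_n,m_n]^D$. The masses that $\rho_{k,n}$ and $\bar\rho_{k,n}$ give to these cells differ by at most $2/m_n$ in total. Since test functions are uniformly continuous, $\rho_{k,n}\to a_k\sigma$ as well.
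\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}[Proof of (a)]
Fix an outcome for which \eqref{eq:cond} and the conclusion of Lemma~\ref{lem:scale} hold, and suppose that $R(\hat f_n)\not\to R^*$. By \eqref{eq:excess} there are $\eps>0$ and classes $k,l$ such that
\[
E_n=\{x:\hat f_n(x)=l,\ \eta_k(x)\ge\eta_l(x)+\eps\}
\]
satisfies $\mu(E_n)\ge3\eps$ for infinitely many $n$. We consider only those $n$. Note that $s_l\le s_k$ on $E_n$.

For large $n$, choose $z_n\in E_n\cap U_n$. Along the subsequence given by Lemma~\ref{lem:scale} we have $a_k\ge a_l+\eps$. Then Lemma~\ref{lem:score}(i) gives $s_k(z_n)<s_l(z_n)$ for large $n$, a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Argue by contradiction as in (a), with the same sets $E_n$. The new difficulty is the case $a_l=0$, which Lemma~\ref{lem:score}(ii) does not cover.

The vague topology is metrizable, and the $j$-flat measures with multiple in $[1/p,p]$ form a compact set. By Egorov's theorem, for large $p$ there are Borel sets $W_1,\dots,W_D$ whose union has mass at least $1-\eps$, such that the distance from $r^{-j}\mu(x+r\,\cdot)$ to this compact set tends to zero uniformly on $W_j$. In particular, for all sufficiently small $r$,
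\begin{equation}\label{eq:ahlfors}
cr^j\le\mu(\cB(x,r))\le Cr^j\qquad(x\in W_j).
\end{equation}
After passing to a subsequence, there is a fixed $j$ such that $E_n'=E_n\cap U_n\cap W_j$ has mass at least $\eps/D$. Put $h_n=(\theta_n/n)^{1/(j+1)}$, which tends to zero.

Let $z_n\in E_n'$ be any sequence. We have
\[
\sigma_n=(r_n/h_n)^{j+1}\cdot r_n^{-j}\mu(z_n+r_n\,\cdot).
\]
Take the subsequence of Lemma~\ref{lem:scale}, refined so that the second factor converges to a $j$-flat measure. Since $\sigma$ is nonzero and locally finite, $r_n/h_n$ has a limit in $(0,\infty)$, and $\sigma$ is $j$-flat. Lemma~\ref{lem:score} and the inequality $s_l(z_n)\le s_k(z_n)$ now show that, along this subsequence,
\begin{equation}\label{eq:two}
s_l(z_n)=O(h_n)\qquad\text{and}\qquad\rho_{l,n}\to0.
\end{equation}
As every sequence has such a subsequence, there is a constant $A$ with $s_l\le Ah_n$ on all of $E_n'$ for large $n$.

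Fix $J>16A\|\chi\|^2$. We claim that there is $J'>J$ such that, for large $n$, the set $E'_n$ contains points $z_n,z_n'$ with
\[
Jh_n\le|z_n-z_n'|\le J'h_n.
\]
Suppose that $E_n'$ has no such pair, and take a maximal subset whose mutual distances exceed $J'h_n$. By \eqref{eq:ahlfors} it has at most $c^{-1}(J'h_n/2)^{-j}$ points. Every point of $E_n'$ is within $J'h_n$ of one of them, and hence within $Jh_n$. So $\mu(E_n')\le(C/c)(2J/J')^j$, which is less than $\eps/D$ if $J'$ is large. This proves the claim.

Pass to a subsequence along which \eqref{eq:two} holds for these $z_n$. Let $\psi=\chi_{z_n,Jh_n}$, and let $P$ be the projection onto the eigenvectors of $S_l$ with eigenvalue above $\theta_n$. Since $\rho_{l,n}\to0$ and $r_n$ is comparable to $h_n$,
\[
\|P\psi\|^2\le\frac{\langle\psi,S_l\psi\rangle}{\theta_n}\le\frac1{\theta_n}\sum_{y_i=l}\psi(x_i)^2\le\frac{\rho_{l,n}(\cB(0,Jh_n/r_n))}{r_n}=o(1/h_n).
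\]
Let $V=\Phi(z_n)-\Phi(z_n')=v_l(z_n)-v_l(z_n')$. Then $\|V\|^2\le2J'h_n$ by \eqref{eq:Phi}. Also $\|(I-P)V\|\le2\sqrt{Ah_n}$, because $s_l(x)=\|(I-P)v_l(x)\|^2$. Using \eqref{eq:bump}, we get
\[
1=\langle\psi,V\rangle\le\|P\psi\|\,\|V\|+\|\psi\|\,\|(I-P)V\|\le o(1)+2\|\chi\|\sqrt{A/J}\le o(1)+\tfrac12,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of sufficiency in (c)]
By (b) it is enough to verify \eqref{eq:cond}. Since $\sum_k\operatorname{tr}S_k\le n$, we have $\theta_n/n\le1/(d_n+1)\to0$.

For the lower bound, fix a class $k$. The measure $\mu_k$ has a nonzero density. By Lebesgue's differentiation theorem there are $a>0$ and an integer $T$ such that, for all small dyadic $\ell$, at least $a\ell^{-D}$ dyadic cubes of side $\ell$ in $[-T,T)^D$ satisfy $\mu_k(Q)\ge a\ell^D$. Let $\ell=\ell_n$ be the largest power of two with $a\ell^{-D}\ge2\cdot3^D(d_n+2)$. Then $\ell\to0$ and $\ell^{-D}\le Cd_n=o(n)$.

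The argument for \eqref{eq:hoeffding} shows that $\sum_Q|\mu_{k,n}(Q)-\mu_k(Q)|\to0$ a.s., the sum being over the dyadic cubes of side $\ell$ in $[-T,T)^D$. So only $o(\ell^{-D})$ terms exceed $a\ell^D/2$. For large $n$, at least $3^D(d_n+2)$ cubes therefore contain $an\ell^D/2$ or more points of class $k$ each. Sorting them by their position modulo $3$, we find $d_n+2$ of them whose triples $Q^1$ are disjoint.

For these cubes let $\psi_Q$ be dilated translates of one smooth function, with $\psi_Q=1$ on $Q$ and support in the interior of $Q^1$. For $\psi=\sum_Qb_Q\psi_Q$ we have
\[
\sum_{y_i=k}\psi(x_i)^2\ge\frac{an\ell^D}2\sum_Qb_Q^2,\qquad
\|\psi\|^2\le\frac{\|\psi(\ell\,\cdot)\|^2}\ell\le\frac C\ell\sum_Qb_Q^2.
\]
In the last step we bounded the norm of $\cH$ by the Sobolev norm of integer order $D$, whose square is additive over disjoint supports. The functions $\psi$ with $\sum_{y_i=k}\psi(x_i)=0$ form a space of dimension at least $d_n+1$, and on it $\langle\psi,S_k\psi\rangle=\sum_{y_i=k}\psi(x_i)^2$. The min-max principle gives $\theta_n\ge cn\ell^{D+1}$. Hence $n^{1/D}\theta_n\ge c(n/d_n)^{1+1/D}\to\infty$.
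\end{proof}

Necessity in (c), and part (d), are proved in Sections~\ref{sec:many} and~\ref{sec:few}.

\section{Counterexamples}\label{sec:counter}
In the first two subsections only classes $1$ and $2$ have positive probability.

\subsection{Too Many Dimensions}\label{sec:many}
Let $X$ be uniform on $[0,1]^D$, and let $Y$ be independent of $X$ with $\bbP[Y=1]=2/3$. Put $\delta=n^{-1/D}$. Suppose that $\theta_n\le A\delta$ along a deterministic subsequence, for a constant $A$.

This holds in (d) if the second half of \eqref{eq:cond} fails. It also holds in (c) if $d_n/n\not\to0$. To see this, let $q=\lfloor(d_n/2K)^{1/D}\rfloor$ and split the unit cube into $q^D$ equal cubes. By \eqref{eq:Phi}, every $\Phi(x_i)$ is within squared distance $2\sqrt D/q$ of the affine span of the images of their centers. By the optimality of PCA, after the largest $q^D$ eigenvalues of each $S_k$ are removed, the rest sum to at most $2\sqrt D\,n/q$. At least $d_n/2$ of the rest are at least $\theta_n$. So $\theta_n\le4\sqrt D\,n/(qd_n)$, which is $O(\delta)$ along a subsequence with $d_n\ge cn$.

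Write $s_k(x)=\gamma\theta_n/n_k+\langle v_k(x),T_kv_k(x)\rangle$. The operator $T_k$ commutes with $S_k$, is the identity on $\ker S_k$, and satisfies $0\le T_k\le I$ and $\|T_kS_k\|\le\max(1,\gamma)\theta_n$. Fix $x\in[\frac14,\frac34]^D$, and suppose that a point $x_i$ of class $2$ lies in $\cB(x,\delta)$. Since $v_2(x_i)\otimes v_2(x_i)\le S_2$,
\[
s_2(x)\le\gamma\theta_n+2\|\Phi(x)-\Phi(x_i)\|^2+2\|T_2S_2\|\le A'\delta
\]
for a constant $A'$. Fix $J>A'\|\chi\|^2$. If $\cB(x,J\delta)$ contains no point of class $1$, then $\psi=\chi_{x,J\delta}$ lies in $\ker S_1$ and $\langle\psi,v_1(x)\rangle=1$. By \eqref{eq:bump}, $s_1(x)\ge\|\psi\|^{-2}>A'\delta$.

For large $n$, the probability that both events occur does not depend on $x$. It tends to $e^{-2\omega_DJ^D/3}(1-e^{-\omega_D/3})>0$, where $\omega_D$ is the volume of the unit ball. When both occur, $\hat f_n(x)=2$. By \eqref{eq:excess}, $\bbE R(\hat f_n)\not\to R^*$, and by bounded convergence the rule is not strongly consistent.

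\subsection{Too Few Dimensions}\label{sec:few}
Let class $1$ be uniform on $[0,1]^D$, and let class $2$ have a small prior $p$. Let $u$ and $\Sigma$ be the mean and the covariance operator of $\Phi(X)$ given $Y=1$. The operator $\Sigma$ is of trace class. It has infinite rank, since $\langle\psi,\Sigma\psi\rangle$ is the variance of $\psi$ on the cube. By the strong law in Hilbert space, $\hat u_1\to u$ and $S_1/n_1\to\Sigma$ in norm, a.s.

Suppose that a.s.\ $\theta_n\ge an_1$ infinitely often, where $a>0$ depends neither on $p$ nor on the law of class $2$. This holds in (d) if $\theta_n/n\not\to0$. It holds in (c) if $d_n$ takes some value $d$ infinitely often, with $a$ equal to half the $(d+1)$-th eigenvalue of $\Sigma$. We consider only these $n$.

If $\gamma>0$, let class $2$ be uniform on a cube disjoint from $[0,1]^D$, so that $R^*=0$. Since $\|v_1(x)\|^2\le2$, for small $p$ and large $n$ we have everywhere
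\[
s_2-s_1\ge\gamma a\,(n_1/n_2-1)-2>0.
\]
Thus $R(\hat f_n)=p>R^*$.

If $\gamma=0$, let $g(\lambda)=\max(0,1-\lambda/a)$. Then, uniformly in $x$,
\[
s_1(x)\ge\langle v_1(x),g(S_1/n_1)v_1(x)\rangle\to b(x):=\langle\Phi(x)-u,\,g(\Sigma)(\Phi(x)-u)\rangle.
\]
The function $b$ is continuous, and its integral over the cube is $\operatorname{tr}(g(\Sigma)\Sigma)>0$. So the cube contains a ball $O$ with $\inf_Ob>2\operatorname{diam}O$. Let class $2$ be uniform on $O$. By \eqref{eq:Phi}, $s_2\le2\operatorname{diam}O$ on $O$, so for large $n$ all of $O$ is assigned to class $2$. For small $p$,
\[
R(\hat f_n)\ge(1-p)\operatorname{vol}(O)>p\ge R^*.
\]
This completes the proof of Theorem~\ref{thm}. \qed

\subsection{The Linear Rule}
\begin{proof}[Proof of Proposition~\ref{prop}]
Class $k$ has mean $u_k$ and covariance $\frac{M^2}{d+2}P_k+\frac1{2\alpha}(I-P_k)$. The fitted means and projections therefore converge a.s.\ to $u_k$ and $P_k$. The polynomials $\mathrm{dist}(x,L_k)^2$ are distinct, so ties between them have Lebesgue measure zero. By dominated convergence, the risk of linear NSS converges a.s.\ to that of $f_\infty(x)=\argmin_k\mathrm{dist}(x,L_k)$.

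If all the $P_k$ agree and all the $P_ku_k$ agree, the indicators in \eqref{eq:model} coincide and $f_\infty$ is a Bayes rule. Otherwise we exhibit an open set on which $f_\infty$ selects a class of zero density while another class has positive density. By \eqref{eq:excess}, this gives $R(f_\infty)>R^*$.

Suppose that $P_j\ne P_1$ for some $j$. Choose a unit vector $v$ with $P_1v=0$ and $P_jv\ne0$, and let $x=u_1+tv$. As $t\to\infty$, $\mathrm{dist}(x,L_k)=t|(I-P_k)v|+O(1)$. So for large $t$ the rule $f_\infty$ selects, near $x$, only classes with $P_kv\ne0$. For those classes $|P_k(x-u_k)|>M$, and their densities vanish near $x$. But $g_1>0$ near $x$.

Suppose instead that all $P_k$ equal $P$ and that $Pu_i\ne Pu_j$. Choose $x\in L_j$ with $|P(x-u_i)|<M<|P(x-u_j)|$. Near $x$ we have $f_\infty=j$, $g_j=0$ and $g_i>0$.
\end{proof}

\section{Conclusion}
We proved that nearest subspace classification needs no subspace model in order to be consistent. In the feature space of the Laplace kernel it is strongly consistent for all densities exactly when the total dimension tends to infinity and is $o(n)$. With a ridge and a threshold satisfying \eqref{eq:cond}, it is strongly consistent for all distributions. We also determined when the linear rule is consistent in the disc model.

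Three questions remain. First, we do not know whether the ridge can be dropped for every nonatomic law. Our proof of (b) uses flatness to show that the limiting spectral measure has no gap. Second, Lemma~\ref{lem:cont} relies on the scaling and the roughness of the Laplace kernel, and does not cover the Gaussian kernel. Third, our argument is by compactness and gives no rate. No rate can hold over all distributions~\cite[Chapter 7]{DGL}, but rates under smoothness and margin conditions would be of interest.

\end{document}
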